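# Similarity is not sampling: the bit complexity of distributed quadratic minimax optimization with unbalanced dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In many minimax problems the dimension $n_x$ of the minimizing variable far exceeds the dimension $n_y$ of the maximizing one. The PANDA method (Xiao et al., 2025) exploits this structure and sends $O(n_xn_y)$ numbers per client and iteration. It is analysed under two hypotheses: the local $xx$-Hessians are within a factor $1\pm\eta$ of their average, or enough samples are split at random to make this likely. We show that, for quadratic objectives and $\eta\le1/3$, these hypotheses have polynomially different communication costs.

Under the first hypothesis, every randomized protocol, with any number of rounds, needs $\tilde\Omega(\eta^2n_xn_y)$ bits at some client, even to estimate the saddle value within a constant. The hard instances have quasi-polynomial condition number. For polynomial condition number the bound holds with $n_x^{1-\delta}$ in place of $n_x$, for any fixed $\delta>0$. Under the second hypothesis, $\tilde O(n_xn_y^{1/3}+n_y^2)$ bits per client suffice, and two clients need only $\tilde O(n_x+n_y^2)$ bits. These protocols use shared randomness and unrestricted local computation.

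**Keywords** Distributed optimization · Minimax optimization · Communication complexity · Lower bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}} f(x,y)=\frac1m\sum_{i=1}^m f^i(x,y),\qquad f^i(x,y)=\tfrac12x^\top A_ix+x^\top B_iy-\tfrac12y^\top C_iy+p_i^\top x+q_i^\top y, \tag{1}$$

where client $i$ holds $f^i$ and $n_x\ge n_y$. We write $A,B,C,p,q$ for the averaged coefficients. AUC maximization has this form, as does a Newton step for a smooth minimax problem.

Second-order methods avoid a polynomial dependence on the condition number, but sending a Hessian costs quadratically many bits (Alimisis et al., 2021). PANDA never sends the large blocks $A_i$. If $(1-\eta)A\preceq A_i\preceq(1+\eta)A$, one iteration contracts a weighted gradient norm by $\eta^2/(1-\eta)$ (Xiao et al., 2025, Theorem 4.3). Their Corollary 4.4 derives this hypothesis from random sampling. PANDA does send the coupling blocks $B_i$, so its messages are $n_y$ times longer than a gradient.

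The lower bounds we know of do not say whether this factor is needed. Round bounds under similarity (Arjevani & Shamir, 2015; Beznosikov et al., 2021) and for distributed saddle problems (Luo et al., 2026) restrict the form of multi-round methods. The bit bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) are nearly linear in the dimension. Quadratic bounds are known for linear systems with unrestricted condition number (Vempala et al., 2020) and for one-way protocols (Dagan et al., 2019). Embedded in the $y$-block, they give only $n_y^2$. Moreover, sketching solves distributed least squares with no polynomial dependence on the large dimension (Ghadiri et al., 2024). This leads to our question: *can any protocol, using any amount of interaction, avoid the product $n_xn_y$?*

The answer depends on which of the two hypotheses is made.

### 1.1 Contribution

All results concern (1) with $\eta\le1/3$. Table 1 summarizes them.

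(a) Under spectral similarity, we prove a lower bound of $\tilde\Omega(\eta^2n_xn_y)$ bits for arbitrary protocols, at quasi-polynomial condition number. It applies already to the progress made by one PANDA iteration. With a matching protocol, this determines the complexity in that regime as $\tilde\Theta(n_x+n_y^2+\eta^2n_xn_y)$.

(b) Under random sampling, with the sample size that PANDA requires for the same $\eta$, we reduce the last term to $n_x(\eta^2n_y)^{1/3}$. Thus passing from sampling to similarity can lose a polynomial factor.

(c) Under random sampling with two clients, we remove the last term altogether. The resulting bound is optimal up to logarithms once the condition number is a sufficiently large polynomial.

**Table 1** Communication per client. The scale $\kappa$ is defined in Assumption 2.1.

| Hypothesis | Communication | Reference |
|---|---|---|
| Similarity or sampling | $O(n_xn_y)$ numbers per iteration | Xiao et al. (2025) |
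| Similarity, $\kappa\ge mn_x^{10\log_2n_x}$ | $\tilde\Theta(n_x+n_y^2+\eta^2n_xn_y)$ bits | Theorem 3.1, Corollary 4.2 |
| Sampling | $\tilde O(n_x+n_y^2+n_x(\eta^2n_y)^{1/3})$ bits | Corollary 4.2 |
| Sampling, $m=2$, $\kappa\ge2n_x^{20}$ | $\tilde\Theta(n_x+n_y^2)$ bits | Theorem 4.3 |

**Organization** Sect. 2 fixes the model. Sect. 3 presents the lower bound, Sect. 4 presents the protocols, and Sect. 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the Frobenius norm, and $\|v\|_T^2=v^\top Tv$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(mn_x\kappa/\epsilon)$, where $\epsilon\le1/3$ is the target accuracy.

**Assumption 2.1** We have $A\succeq I$ and $C\succeq I$, and all local coefficients have norm at most $\kappa$.

**Assumption 2.2** (Similarity) For all $i$, $(1-\eta)A\preceq A_i\preceq(1+\eta)A$, where $0\le\eta\le1/3$.

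**Assumption 2.3** (Sampling) There are $ms$ fixed quadratic samples $l_j$ with $0\preceq\nabla^2_{xx}l_j\preceq\hat\kappa I$. They are split uniformly at random into $m$ groups of size $s\ge3\hat\kappa\eta^{-2}\ln(200mn_x)$, where $0<\eta\le1/3$. The function $f^i$ is the average over group $i$, and Assumption 2.1 holds for every split.

Let $P=A+BC^{-1}B^\top$ and $S=C+B^\top A^{-1}B$. We use the error measure of Xiao et al. (2025),

$$\lambda(x,y)=\|\nabla_xf(x,y)\|_{P^{-1}}+2\|\nabla_yf(x,y)\|.$$

**Definition 2.4** In a *protocol*, the clients exchange bits over separate links with a server that holds no data. All parties know the parameters and share randomness. Each bit is an arbitrary measurable function of what its sender knows. The past bits on a link determine who uses it next and when it closes. The *cost* is the largest number of bits on one link, over all inputs and random choices. The protocol *$\epsilon$-solves* (1) if, on every admissible input, the server outputs a point with $\lambda\le\epsilon$ with probability at least $0.9$. Under Assumption 2.3 this probability includes the split.

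### 2.2 Matrix approximation after regularization

For $\tau\ge0$, let $R_\tau=(A+\tau I)^{-1/2}$ and

$$\Phi(\tau)=\max_i|R_\tau(A_i-A)R_\tau|^2 .$$

Assumption 2.2 gives $\Phi(\tau)\le\eta^2n_x$. Sampling gives a bound that decays with $\tau$.

**Lemma 2.5** *Under Assumption 2.3, fix at most $2n_x$ values $\tau\ge0$. With probability at least $0.98$, Assumption 2.2 holds and $\Phi(\tau)\le4\eta^2n_x/(1+\tau)$ for each of these values.*

## 3 The lower bound under similarity

**Theorem 3.1** *There are absolute constants $c,n_0>0$ with the following property. Let $m\ge2$ and $n_x\ge n_y\ge n_0$. Let $L$ be an integer with $2\le L\le\log_2n_x$, and let $\kappa\ge mn_x^{10L}$. Consider either of two tasks:*

*(i) output a point with $\lambda\le1/3$;*

*(ii) output the saddle value within $1/5$.*

*Any protocol that performs the task with probability at least $2/3$ on all inputs satisfying Assumptions 2.1 and 2.2 has cost at least*

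$$\frac{c}{\log^4n_y}\left(n_y^2+\frac{\eta^2\,n_x^{1-24/L}\,n_y}{L^4}\right). \tag{2}$$

*For task (i) the cost is also at least $n_x-1$.*

Taking $L=\lfloor\log_2n_x\rfloor$ gives $\Omega(\eta^2n_xn_y/\log^8n_x)$. Taking $L$ constant gives the statement for polynomial $\kappa$.

**Remark 3.2** The instances behind (2) have $\lambda(0,0)=2$. Since $\eta^2/(1-\eta)\le1/6$, one PANDA iteration performs task (i) on them. For constant $\eta$ and quasi-polynomial $\kappa$, a method that sends $\tilde O(n_x)$ bits per round therefore needs $\tilde\Omega(n_y)$ rounds to match this single iteration.

The proof first hides a $k\times k$ matrix in the clients' data, so that each transmitted bit reveals only about $k/(\eta^2n_x)$ bits of it. It then chooses this matrix so that the saddle value cannot be found without about $k^2$ bits of information.

### 3.1 Hiding a matrix

Let $n\ge2k+2$ and $\eta>0$. Let $\mathcal G$ be the group of block upper triangular matrices with identity diagonal blocks, of sizes $n,\dots,n$ ($L$ times) and then $k$. Lebesgue measure on the free entries is invariant under left and right multiplication. We write

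$$h=\begin{pmatrix}E_h&V_h\\0&I_k\end{pmatrix}.$$

Let $J\in\mathbb R^{nL\times k}$ consist of the first $k$ columns of the identity. For $M\in\mathbb R^{k\times k}$, obtain $h\oplus M$ by adding $JM$ to $V_h$. Then $E_hJ=J$ and $(h\oplus M)g=(hg)\oplus M$.

A *noise matrix* is $g=I+\sigma Z\in\mathcal G$, where the free entries of $Z$ are independent standard normals and $\sigma=\eta/(100\sqrt{nL})$. Let $g_0,g,g'$ be independent noise matrices, and put

$$h=\Gamma^{-1}g_0\Gamma,\qquad\Gamma=\operatorname{diag}(nI,n^2I,\dots,n^{L+1}I).$$

Given matrices $M$ and $M'$, Alice receives $(h\oplus M)g$ and Bob receives $(h\oplus M')g'$.

A deterministic protocol with $b\ge1$ bits partitions $\mathcal G\times\mathcal G$ into at most $2^b$ rectangles $\mathcal A_\pi\times\mathcal A'_\pi$, one for each transcript $\pi$. We discard the null rectangles and write $\Pi$ for the random transcript. For fixed $h$, define

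$$a_\pi(h)=\Pr[hg\in\mathcal A_\pi],\qquad a'_\pi(h)=\Pr[hg'\in\mathcal A'_\pi].$$

These functions are smooth and positive, and

$$\sum_\pi a_\pi(h)a'_\pi(h')=1\qquad\text{for all }h,h'\in\mathcal G. \tag{3}$$

Let $\gamma$ be the density of $U_1^\top U_2$, where $U_1,U_2\in\mathbb R^{3k\times k}$ are independent standard Gaussian matrices. For $\beta\ge1$, put $\bar a_\pi(h)=\int a_\pi(h\oplus\beta z)\gamma(z)\,dz$. This function does not depend on $M$ or $M'$.

**Proposition 3.3** *For all fixed $M,M'$ of spectral norm at most $\beta$,*

$$\mathbb E\ln\frac{a_\Pi(h\oplus M)}{\bar a_\Pi(h)}\le\mathcal I:=k+\frac{10^6L^2(\beta n)^{2/L}k}{\eta^2n}\,b .$$

*The corresponding bound holds for Bob.*

The proof begins with a Fisher information bound in the manner of Barnes et al. (2020). A Hardy inequality on $\mathcal G$ then shows that the transcript is sensitive mainly to Fourier frequencies of low numerical rank. Passing from small moves of both inputs to a large move of one input is inspired by Bar-Yossef et al. (2004).

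### 3.2 A sign that requires quadratic information

Let $d$ be a large multiple of $40$ and $D=2d$. Let $X,Y\in\mathbb R^{D\times d}$ be independent standard Gaussian matrices, and let $G=[X\;Y]$. We write $\Pr^*$ for the underlying probability reweighted by $|\det G|/\mathbb E|\det G|$.

**Lemma 3.4** *There are $k=\Theta(d\log^2d)$ and $k\times k$ matrices $M(X)$, $M'(Y)$, always of norm at most $\beta=4D^{11}$, such that $M_*=M(X)-M'(Y)$ satisfies the following with $\Pr^*$-probability $1-o(1)$ as $d\to\infty$.*

*(a) If $\det G<0$, some $y$ has $y_1=1$, $\|y\|^2\le1+D^{-2}$ and $\|M_*y\|\le1/D$.*

*(b) If $\det G>0$, then $\|M_*y\|\ge D|y_1|$ for all $y$.*

**Lemma 3.5** *Suppose that under $\Pr$ the matrices $X,Y$ are conditionally independent given a random variable $\Theta$. Let $\varphi_\Theta,\varphi'_\Theta$ be their conditional densities relative to the Gaussian law. For large $d$, every guess $\hat s(\Theta)\in\{\pm1\}$ satisfies*

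$$\Pr\nolimits^*[\hat s=\operatorname{sign}\det G]\le\tfrac12+e^{-d/4}+\Pr\nolimits^*\big[\max\{\varphi_\Theta(X),\varphi'_\Theta(Y)\}>e^{d^2/200}\big].$$

Determinant signs underlie recent query lower bounds of Childs (2026) and Zhou and Suzuki (2026), and Childs also uses a determinantal witness under the Gaussian measure. For communication bounds on determinants over finite fields, see Sherstov and Storozhenko (2024). Lemma 3.4 combines the rational products of Newman (1964) with a chain similar to that of Kaplan (1992).

## 4 Protocols under similarity and sampling

### 4.1 Any number of clients

The clients first agree on $O(n_y)$ Gaussian vectors with covariance $(A_1+\tau I)^{-1}$, each using its own Hessian as side information. They sketch $B$ with these vectors. The server obtains a preconditioner for $S$ with relative condition number $O(1+\tau)$ and then iterates.

**Theorem 4.1** *Suppose Assumptions 2.1 and 2.2 hold and $\Phi(\tau)\le\bar\Phi$, where $\tau\in[0,n_y]$ and $\bar\Phi$ are known. A protocol of cost*

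$$\tilde O\big(n_y\bar\Phi+n_y^2+n_x\sqrt{1+\tau}\big)$$

*outputs a point with $\lambda\le\epsilon$ with probability at least $0.98$.*

**Corollary 4.2** *Under Assumptions 2.1 and 2.2, problem (1) can be $\epsilon$-solved at cost $\tilde O(n_x+n_y^2+\eta^2n_xn_y)$. Under Assumption 2.3, it can be $\epsilon$-solved at cost $\tilde O(n_x+n_y^2+n_x(\eta^2n_y)^{1/3})$.*

### 4.2 Two clients

Two clients can approximately multiply a vector by a regularized version of $S$ using only $\tilde O(\Phi(\tau)+n_y)$ bits. Recursive preconditioning, in the style of Spielman and Teng (2014), moves most multiplications to large $\tau$, where they are cheap.

**Theorem 4.3** *Under Assumption 2.3 with $m=2$, problem (1) can be $\epsilon$-solved at cost $\tilde O(n_x+n_y^2)$. If $\kappa\ge2n_x^{20}$ and $n_y\ge n_0$, every protocol that does so has cost $\Omega(n_x+n_y^2/\log^4n_y)$.*

**Remark 4.4** These are bounds on bits only. The protocols may use many more rounds than PANDA, and their decoding step searches an exponentially long list.

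## 5 Conclusion

For ill-conditioned quadratics with constant spectral similarity, the volume of PANDA's communication is optimal up to logarithms, however many rounds are allowed. For randomly split data it can be reduced by a polynomial factor.

Three questions remain open. We do not know the optimal cost under sampling for $m\ge3$, or whether the savings can be achieved with efficient local computation. We also do not know whether the loss in (2) can be made polylogarithmic at polynomial $\kappa$.

## Appendix A Auxiliary lemmas

The first lemma is a variant of the variational bounds of Donsker and Varadhan (1975). Fourier transforms of $L^2$ functions are normalized to be unitary.

**Lemma A.1** *Let $\mathcal K$ be convolution with a symmetric probability measure on a Euclidean space, with characteristic function $\hat{\mathcal K}>0$. If $0<\inf u\le\sup u<\infty$ and $\Psi\in L^2$ is real, then*

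$$\int\Psi^2\ln\frac{u}{\mathcal Ku}\le\int|\hat\Psi|^2\ln\frac1{\hat{\mathcal K}} .$$

*Proof* For real $\psi$,

$$2\psi(x)\psi(x+z)\le\psi(x)^2\frac{u(x+z)}{u(x)}+\psi(x+z)^2\frac{u(x)}{u(x+z)} .$$

Integrating and using symmetry gives $0\preceq\mathcal K\preceq\mathcal D$, where $\mathcal D$ is multiplication by $\mathcal Ku/u$. The logarithm is operator monotone, so $\ln(\mathcal K+\delta)\preceq\ln(\mathcal D+\delta)$ for $\delta>0$. Evaluate both quadratic forms at $\Psi$ and let $\delta\downarrow0$. □

**Lemma A.2** *The characteristic function of $\gamma$ is $\det(I+\Xi^\top\Xi)^{-3k/2}$. If $\|M\|\le1$, then $\gamma(z-M)\le e^k\gamma(z)$ for all $z$.*

*Proof* Each of the $3k$ pairs of rows $u,v$ contributes the factor $\mathbb Ee^{iu^\top\Xi v}=\det(I+\Xi^\top\Xi)^{-1/2}$. Conditioning on the Wishart matrix $\Sigma=U_1^\top U_1$ gives

$$\gamma(z)=c_k\int_{\Sigma\succ0}(\det\Sigma)^{(k-1)/2}\exp\!\big(-\tfrac12\operatorname{tr}\Sigma-\tfrac12\operatorname{tr}z^\top\Sigma^{-1}z\big)\,d\Sigma .$$

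In the integral for $\gamma(z-M)$, use $\det\Sigma\le\det(\Sigma+I)$, $\operatorname{tr}\Sigma=\operatorname{tr}(\Sigma+I)-k$, and

$$\operatorname{tr}(z-M)^\top\Sigma^{-1}(z-M)\ge\operatorname{tr}z^\top(\Sigma+I)^{-1}z-|M|^2 .$$

Since $|M|^2\le k$, changing the variable to $\Sigma+I$ proves the claim. □

**Lemma A.3** *Let $T$ be an alternating $j$-linear form on $\mathbb R^D$, and let $\|T\|^2$ be the sum of the squares of its coefficients with increasing indices. For independent standard Gaussian vectors $x_i$ and even $r\ge2$,*

$$\big(\mathbb E|T(x_1,\dots,x_j)|^r\big)^{2/r}\le\|T\|^2\prod_{i=1}^j(i+r).$$

*Proof* Take $\|T\|=1$. The quadratic form $x\mapsto\|T(x,\cdot)\|^2$ has trace $j$. Its eigenvalues lie in $[0,1]$, as one sees by completing a unit vector $x$ to an orthonormal basis. Its Gaussian moment of order $r/2$ is convex in the eigenvalues, so it is largest when $j$ of them equal $1$ and the rest vanish. Hence

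$$\mathbb E\|T(x_1,\cdot)\|^r\le j(j+2)\cdots(j+r-2)\le(j+r)^{r/2}.$$

Condition on $x_1$ and use induction on $j$. □

## Appendix B The proof of Sect. 2.2

*Proof of Lemma 2.5* The matrices $R_\tau(\nabla^2_{xx}l_j)R_\tau$ are positive semidefinite, have norm at most $u=\hat\kappa/(1+\tau)$, and have mean at most $I$. After centering, their norm and variance are both at most $u$. The matrix Bernstein inequality (Tropp, 2012) remains valid without replacement (Gross & Nesme, 2010). For $0<t\le1$ it gives

$$\Pr\big[\|R_\tau(A_i-A)R_\tau\|>t\big]\le2n_x\exp\big(-3st^2/(8u)\big).$$

For $\tau=0$ and $t=\eta$ this is at most $1/(100m)$. For $t=2\eta/\sqrt{1+\tau}$ it is at most $2n_x(200mn_x)^{-4}$. Take a union bound and use $|\cdot|^2\le n_x\|\cdot\|^2$. □

## Appendix C The proof of Sect. 3

The nonzero part of $Z$ is a conditional expectation of an $nL\times nL$ standard Gaussian matrix. Thus $\mathbb E\|Z\|\le2\sqrt{nL}$, and Gaussian concentration gives

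$$\Pr[\|g-I\|>0.03\eta]\le e^{-nL/2},\qquad\mathbb E\|g\|^2\le2. \tag{4}$$

### C.1 The proof of Proposition 3.3

For $1\le j\le L$, let $[H]_j$ have $H$ in block $(j,j+1)$ and zeros elsewhere. Define the matrix-valued derivative $\nabla_j$ on $\mathcal G$ by

$$\langle\nabla_j\psi(h),H\rangle=\frac{d}{dt}\psi\big(h(I+t[H]_j)\big)\Big|_{t=0}.$$

It commutes with the shifts $\oplus M$. Let $\rho$ be the density of $h$, and put

$$P_\pi(h)=a_\pi(h\oplus M)\,a'_\pi(h\oplus M'),\qquad\Psi_\pi=\sqrt{\rho P_\pi}.$$

Subscripts $j\cdot$ and $\cdot j$ denote block rows and block columns.

**Lemma C.1** *For each $j$, $\sum_\pi\int|\nabla_j\Psi_\pi|^2\le4b/\sigma^2$.*

*Proof* By (3), $\sum_\pi\nabla_jP_\pi=0$. Hence

$$4\sum_\pi\int|\nabla_j\Psi_\pi|^2=\mathbb E|\nabla_j\ln\rho(h)|^2+\mathbb E|\nabla_j\ln P_\Pi(h)|^2 .$$

Since $h(I+t[H]_j)=\Gamma^{-1}g_0(I+t[H]_j/n)\Gamma$, writing $g_0=I+\sigma Z_0$ gives

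$$\nabla_j\ln\rho(h)=-(\sigma n)^{-1}(g_0)_{\cdot j}^\top(Z_0)_{\cdot,j+1}.$$

The two factors are independent. By (4), the first expectation is at most $(\sigma n)^{-2}\,n\,\mathbb E|(g_0)_{\cdot j}|^2\le2/\sigma^2$.

For the second expectation, fix $h$. Differentiating the noise density gives

$$\nabla_ja_\pi(h)=\mathbb E[\mathbf 1\{hg\in\mathcal A_\pi\}\,w(g)],\qquad w(g)=\sigma^{-1}Z_{j\cdot}\,g_{j+1,\cdot}^\top .$$

Therefore $\nabla_j\ln P_\Pi=\mathbb E[w(g)+w(g')\mid\Pi]$.

A standard Gaussian vector $\xi$ and an event $\mathcal F$ satisfy $\|\mathbb E[\xi\mid\mathcal F]\|^2\le2\ln(1/\Pr[\mathcal F])$, by Jensen's inequality applied to $e^{\langle\theta,\xi\rangle}$. Apply this conditionally on $Q=g_{j+1,\cdot}$, which is independent of $Z_{j\cdot}$. For every value of $Q$, the entropy of $\Pi$ is at most $b\ln2$. Thus

$$\mathbb E\big|\mathbb E[w(g)\mid\Pi]\big|^2\le\sigma^{-2}\,\mathbb E\Big[\|Q\|^2\,\big|\mathbb E[Z_{j\cdot}\mid\Pi,Q]\big|^2\Big]\le\frac{4b\ln2}{\sigma^2}.$$

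The same holds for $g'$, so the second expectation is at most $12b/\sigma^2$. □

Let $\hat\Psi(E,\Xi)$ denote the Fourier transform of a function $\Psi$ on $\mathcal G$ in the variable $V$.

**Lemma C.2** *Let $\Lambda=(\beta n)^{1/L}$. If $\Psi$ is smooth and $\Psi$ and all $\nabla_j\Psi$ are square integrable, then*

$$\int|\hat\Psi|^2\ln\det(I+\beta^2\Xi^\top JJ^\top\Xi)\le\frac{16\Lambda^2}{n^2}\sum_{j=1}^L\int|\nabla_j\Psi|^2 .$$

*Proof* Put

$$W_j=E_{\cdot j}^\top\Xi\in\mathbb R^{n\times k},\qquad\beta_j=\beta\Lambda^{1-j},\qquad\phi_j=\ln\det(I+\beta_j^2W_j^\top W_j).$$

The rows of $J^\top\Xi$ are rows of $W_1$, so the left side is at most $\int|\hat\Psi|^2\phi_1$. We write $\phi_1=\phi_L+\sum_{j<L}(\phi_j-\phi_{j+1})$ and bound each term.

Right multiplication by $I+t[H]_L$ adds $tE_{\cdot L}H$ to $V$ and fixes $E$. By Plancherel's theorem, $\int|\nabla_L\Psi|^2=\int|\hat\Psi|^2|W_L|^2$. Since $\phi_L\le\beta_L^2|W_L|^2$ and $\beta_L=\Lambda/n$, this handles $\phi_L$.

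Now let $j<L$. Write $E=E^0(I+[U]_j)$, where block $(j,j+1)$ of $E^0$ vanishes. This change of variables has Jacobian $1$ and turns $\nabla_j$ into the ordinary gradient in $U\in\mathbb R^{n\times n}$. For fixed $E^0$ and $\Xi$, the matrix $W_j$ is constant, and $W:=W_{j+1}$ is a constant plus $U^\top W_j$. Define

$$R=(\beta_{j+1}^{-2}I+W^\top W)^{-1},\qquad\omega=\operatorname{tr}(W_jRW_j^\top),\qquad F=W_jRW^\top .$$

Monotonicity and concavity of $\ln\det$ give

$$\phi_j-\phi_{j+1}\le\ln\det(I+\beta_{j+1}^2W^\top W+\beta_j^2W_j^\top W_j)-\phi_{j+1}\le\Lambda^2\omega. \tag{5}$$

Since $RW^\top WR\preceq R$, we have $|F|^2\le\omega$. Using $\partial W/\partial U_{il}=e_le_i^\top W_j$, we compute

$$\operatorname{div}F=\sum_{i,l}\frac{\partial F_{il}}{\partial U_{il}}=n\omega-\omega\operatorname{tr}(WRW^\top)-|F|^2\ge(n-k-1)\omega\ge\frac n2\,\omega .$$

For almost every $(E^0,\Xi)$, the function $\hat\Psi$ belongs to $H^1$ in $U$, while $F$, $\operatorname{div}F$ and $\omega$ are bounded in $U$. Integration by parts gives

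$$\frac n2\int\omega|\hat\Psi|^2dU\le2\int|F|\,|\hat\Psi|\,|\nabla_U\hat\Psi|\,dU\le2\Big(\int\omega|\hat\Psi|^2dU\Big)^{1/2}\Big(\int|\nabla_U\hat\Psi|^2dU\Big)^{1/2}.$$

Square, cancel, and integrate over $(E^0,\Xi)$. This yields $\int\omega|\hat\Psi|^2\le16n^{-2}\int|\nabla_j\Psi|^2$. Together with (5), it proves the lemma. □

*Proof of Proposition 3.3* Let $u_\pi(h)=a_\pi(h\oplus M)$ and $\mathcal Ku(h)=\int u(h\oplus\beta z)\gamma(z)dz$. Lemma A.2 gives $\mathcal Ku_\pi\le e^k\bar a_\pi$.

Apply Lemma A.1 to $u_\pi+\delta$ and $\Psi_\pi$, and let $\delta\downarrow0$. Monotone convergence justifies the limit, because $\int\Psi_\pi^2|\ln u_\pi|\le\int\rho\,u_\pi|\ln u_\pi|\le1$. We obtain

$$\mathbb E\ln\frac{u_\Pi}{\bar a_\Pi}\le k+\sum_\pi\int\Psi_\pi^2\ln\frac{u_\pi}{\mathcal Ku_\pi}\le k+\frac{3k}2\sum_\pi\int|\hat\Psi_\pi|^2\ln\det(I+\beta^2\Xi^\top JJ^\top\Xi).$$

By Lemmas C.1 and C.2, this is at most $k+96kL\Lambda^2b/(\sigma^2n^2)\le\mathcal I$. The argument is symmetric in Alice and Bob. □

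### C.2 The proof of Lemma 3.4

The variable $|\det G|$ is a product of independent variables $\chi_1,\dots,\chi_D$, and $\mathbb E\chi_j\,\mathbb E\chi_{j+1}=j$. Hence

$$\mathbb E|\det G|=(2d-1)!!\ge\frac{2^d\,d!}{D+1},\qquad\Pr\nolimits^*[\mathcal F]\le\sqrt{(D+1)\Pr[\mathcal F]}. \tag{6}$$

The second bound follows from Cauchy–Schwarz and $\mathbb E(\det G)^2=D!$.

**Typical matrices.** The least singular value of $G$ is at least $D^{-1/2}$ times the least distance from a column to the span of the others. So $\Pr[\sigma_{\min}(G)<D^{-3}]\le D^{-3/2}$. By (6) and Gaussian concentration, all singular values of $G$ lie in $[D^{-3},D]$ with $\Pr^*$-probability $1-o(1)$.

Let $O=G(G^\top G)^{-1/2}$. By left invariance, $O$ is Haar distributed on the orthogonal group under $\Pr^*$.

If $\det O=-1$, there is a unit vector $v^\circ$ with $Ov^\circ=-v^\circ$. By conjugation invariance it can be chosen uniformly distributed, so $|v_1^\circ|\ge1/D$ with probability $1-o(1)$.

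If $\det O=1$, the eigenangles in $[0,\pi]$ have intensity $\pi^{-1}(1+2\sum_{j=1}^{d-1}\cos^2j\theta)\le D/\pi$ (Meckes, 2019, Chapter 3). So $\sigma_{\min}(I+O)\ge D^{-2}$ with probability $1-o(1)$. We call $G$ *typical* if it has all the properties that apply to it.

**Construction.** Let

$$H=\frac1D\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$

For typical $G$, its eigenvalues have modulus in $[D^{-4},1]$. Its positive and negative spectral subspaces are $\{(\pm Ov,v):v\in\mathbb R^D\}$.

Let $t_1,\dots,t_T$ list the numbers $2^{-i}$ for $0\le i\le4\log_2D$, each repeated $\lceil11\log_3D\rceil$ times. Every $z\in[D^{-4},1]$ has one of these numbers in $[z,2z]$. Therefore

$$\prod_{j=1}^T\left|\frac{t_j-z}{t_j+z}\right|\le D^{-11}. \tag{7}$$

Put $k=2DT$. A vector $w\in\mathbb R^k$ consists of $v\in\mathbb R^D$, then $u_1,\dots,u_{T-1}\in\mathbb R^{2D}$, and then $D$ unused coordinates. With $u_0=(-v,v)/\sqrt2$ and $u_T=0$, define

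$$\mathcal Mw=(r_1,\dots,r_T),\qquad r_j=(t_jI+H)u_j-(t_jI-H)u_{j-1}.$$

Let $Q=\operatorname{diag}(1,D^3,\dots,D^3)$. The matrix $D^8\mathcal MQ$ is affine in $(X,Y)$. Write it as $M(X)-M'(Y)$, placing the constant term in $M(X)$. Redefine $M(X)=0$ when $\|X\|>D$ and $M'(Y)=0$ when $\|Y\|>D$. Both norms are then at most $4D^{11}$, and $M_*=D^8\mathcal MQ$ for typical $G$.

**Case (a).** Take $v=v^\circ$, so that $u_0$ lies in the positive subspace. Choose $u_1,\dots,u_{T-1}$ to make $r_1=\dots=r_{T-1}=0$, and set the unused coordinates to zero. Then every $\|u_j\|\le1$, so $\|w\|\le\sqrt T\le D$. By (7), $\|\mathcal Mw\|=\|r_T\|\le2D^{-11}$. Since $|w_1|\ge1/D$, the vector $y=Q^{-1}w/w_1$ has the required properties.

**Case (b).** Take any $w$, and let $u_j^-$ be the projection of $u_j$ on the negative subspace. Solving the definition of $r_j$ for $u_{j-1}$ gives $\|u_{j-1}^-\|\le\|u_j^-\|+D^4\|r_j\|$. Hence

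$$\frac{\|v\|}{2D^2}\le\frac{\|(I+O^\top)v\|}2=\|u_0^-\|\le D^4\sqrt T\,\|\mathcal Mw\|.$$

Thus $|w_1|\le D^7\|\mathcal Mw\|$. Taking $w=Qy$ proves (b). □

### C.3 The proof of Lemma 3.5

Fix $\Theta$. Obtain $\psi,\psi'$ from $\varphi_\Theta,\varphi'_\Theta$ by replacing values above $e^{d^2/200}$ with zero. Let $\wedge X$ be the vector of $d\times d$ minors of $X$. Laplace expansion and Cauchy–Schwarz give

$$\big|\mathbb E[\psi(X)\psi'(Y)\det G]\big|\le\big\|\mathbb E[\psi(X)\wedge X]\big\|\;\big\|\mathbb E[\psi'(Y)\wedge Y]\big\|,$$

where the expectations are under the Gaussian law.

Take $r=d/20$. Since $\mathbb E\psi\le1$, the norm of $\psi$ in $L^{r/(r-1)}$ is at most $(e^{d^2/200})^{1/r}=e^{d/10}$. A linear functional of $\wedge X$ is an alternating form in the columns of $X$. By Hölder's inequality and Lemma A.3, the right side above is at most

$$e^{d/5}\prod_{i=1}^d(i+r)=e^{d/5}\,d!\binom{d+r}{r}\le e^{d/5}\,d!\,(21e)^{d/20}.$$

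By (6), this is at most $e^{-d/4}\,\mathbb E|\det G|$ for large $d$.

Let $\mathcal F$ be the event that neither density exceeds $e^{d^2/200}$. Averaging over $\Theta$ gives $\mathbb E^*[\mathbf 1_{\mathcal F}\,\hat s\operatorname{sign}\det G]\le e^{-d/4}$, which implies the lemma. □

### C.4 The proof of Theorem 3.1

**The instance.** First let $\eta>0$. Put $n=\lfloor n_x/L\rfloor$. Take the largest multiple $d$ of $40$ for which Lemma 3.4 gives $k\le\min\{n_y,n/3\}$. Then $k=\Omega(n_y/L)$, $d^2=\Omega(k^2/\log^4n_y)$ and $\beta\le n^{11}$. Also $d\to\infty$ as $n_y\to\infty$.

Alice receives $h_1=(h\oplus M(X))g$ and plays client $1$. Bob receives $h_2=(h\oplus M'(Y))g'$ and plays the server and all other clients. With $\alpha=2n^L$, they set

$$A_1=\alpha^2E_{h_1}E_{h_1}^\top,\quad B_1=m\alpha V_{h_1},\qquad A_i=\alpha^2E_{h_2}E_{h_2}^\top,\quad B_i=-\frac{m\alpha}{m-1}V_{h_2}\quad(i\ge2).$$

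All clients take $C_i=I$, $p_i=0$ and $q_i=e_1$. The remaining coordinates receive identity blocks in $A_i,C_i$ and no coupling.

By (4), all three noise matrices are within $0.03\eta$ of $I$ with probability $1-o(1)$. On this event, $A$ and every $A_i$ lie between $(1-0.03\eta)^2$ and $(1+0.03\eta)^2$ times $\alpha^2E_hE_h^\top$. This gives Assumption 2.2. We also have $\|h^{\pm1}\|\le1.02\,n^L$. So $A\succeq I$, and all coefficients have norm at most $6mn^{4L+11}\le\kappa$. Finally,

$$B=\alpha E_h(JM_*+V_g-V_{g'}),$$

which gives

$$0.98\big(\|M_*y\|-0.02\|y\|\big)\le\|A^{-1/2}By\|\le1.02\big(\|M_*y\|+0.02\|y\|\big). \tag{8}$$

**Either task reveals the sign.** The saddle point has $y^*=S^{-1}e_1$. Thus $y_1^*=\max_{y\ne0}y_1^2/(y^\top Sy)$, and the saddle value is $y_1^*/2$. For large $d$, (8) gives $y_1^*\ge0.99$ in case (a) of Lemma 3.4 and $y_1^*\le0.01$ in case (b). Task (ii) distinguishes these cases.

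For task (i), since $C=I$ we have

$$y-y^*=B^\top P^{-1}\nabla_xf-S^{-1}\nabla_yf,\qquad\|B^\top P^{-1/2}\|\le1 .$$

Hence $\|y-y^*\|\le\lambda(x,y)$, and task (i) also distinguishes the cases.

Let Bob announce the resulting guess, and fix the randomness of the protocol. We obtain a deterministic two-party protocol that finds $\operatorname{sign}\det G$ with $\Pr^*$-probability at least $2/3-o(1)$. Its length $b$ is at most the cost plus one.

**The sign is expensive.** Under $\Pr$, the matrices $X,Y$ are conditionally independent given $\Theta=(h,\Pi)$. Put $\tilde a_\pi(h)=\mathbb E_Xa_\pi(h\oplus M(X))$. Then

$$\ln\varphi_\Theta(X)=\iota+\ln\frac{\bar a_\Pi(h)}{\tilde a_\Pi(h)},\qquad\iota=\ln\frac{a_\Pi(h\oplus M(X))}{\bar a_\Pi(h)} .$$

By (3), $\mathbb E[\bar a_\Pi/\tilde a_\Pi]=1$. Markov's inequality and (6) show that the second summand exceeds $d^2/400$ with $\Pr^*$-probability $o(1)$.

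Also by (3), $\mathbb E[e^{-\iota}\mid X,Y]=1$. With Proposition 3.3, this gives $\mathbb E[\max\{\iota,0\}\mid X,Y]\le\mathcal I+1$ for every $(X,Y)$. Reweighting does not change the conditional law given $(X,Y)$. Hence $\Pr^*[\iota>d^2/400]\le400(\mathcal I+1)/d^2$.

The same bounds hold for Bob, so Lemma 3.5 yields

$$\frac23-o(1)\le\frac12+\frac{800(\mathcal I+1)}{d^2}.$$

Since $k=o(d^2)$ and $(\beta n)^{2/L}\le n_x^{24/L}$, we conclude that

$$b=\Omega\!\left(\frac{\eta^2n\,d^2}{L^2n_x^{24/L}k}\right)=\Omega\!\left(\frac{\eta^2n_x^{1-24/L}n_y}{L^4\log^4n_y}\right).$$

**The remaining terms.** These use $A_i=I$ and hold for every $\eta\ge0$. Take the largest $d$ with $k\le n_y$. Set $B_1=mM(X)$ and $B_i=-mM'(Y)/(m-1)$ for $i\ge2$, padded with zeros, and keep $C_i,p_i,q_i$ as above. Then (8) holds, so the protocol again finds the sign.

With $\Theta=\Pi$, a conditional density can exceed $e^{d^2/200}$ only on a rectangle of probability below $e^{-d^2/200}$. Such rectangles have total probability at most $2^be^{-d^2/200}$. Lemma 3.5 and (6) force $b\ge d^2/200=\Omega(n_y^2/\log^4n_y)$. The larger of the two bounds on $b$ gives (2).

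Finally, take $B_i=0$ and $p_1=-mu$ with $u$ uniform in $\{0,1\}^{n_x}$, and let all other linear terms vanish. Then $\lambda(x,y)\ge\|x-u\|$. Task (i) makes the server recover $u$, which costs at least $n_x-1$ bits. □

## Appendix D The proof of Sect. 4

Put $F_i=A_i+\tau I$ and $S_\tau=C+B^\top F_1^{-1}B$. Assumption 2.2 and $\Phi(\tau)\le\bar\Phi$ imply, for all indices $i,j,l$,

$$F_i\preceq2F_j,\qquad|F_i^{-1/2}(F_i-F_j)F_l^{-1/2}|^2\le9\bar\Phi,\qquad\tfrac23S_\tau\preceq S\preceq\tfrac43(1+\tau)S_\tau. \tag{9}$$

Below, "polynomial" means polynomial in $mn_x\kappa/\epsilon$. A polynomially bounded number is sent to inverse polynomial precision with $\tilde O(1)$ bits. The server relays messages between clients.

### D.1 Three building blocks

The first lemma is the sampling-and-hashing scheme of Braverman and Rao (2014), in the Poisson form of Li and El Gamal (2018).

**Lemma D.1** *A sender knows $N(\mu,\Sigma)$ and a receiver knows $N(\mu',\Sigma')$. Suppose that $\Sigma/2\preceq\Sigma'\preceq2\Sigma$ and*

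$$|\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I|^2+\|\mu-\mu'\|_{\Sigma^{-1}}^2\le\Delta$$

*for a known $\Delta$. The sender can draw $\xi\sim N(\mu,\Sigma)$ and send $O(\Delta+\log(2/\delta))$ bits from which the receiver recovers $\xi$ exactly with probability at least $1-\delta$.*

*Proof* Let $\nu,\nu'$ be the two densities. An affine change of variables reduces them to products of $N(0,1)$ and $N(u,1/r)$ with $r\in[1/2,2]$. Each coordinate contributes to $\mathbb E_\nu\sqrt{\nu/\nu'}$ the factor

$$r^{-1/4}\Big(\frac2{3-r}\Big)^{1/2}\exp\frac{3ru^2}{4(3-r)}\le\exp\big((r-1)^2+2u^2\big).$$

Hence $\mathbb E_\nu\sqrt{\nu/\nu'}\le e^{2\Delta}$.

The shared randomness defines a unit-rate Poisson process of points $(\xi,t)$ with $t>0$, each with an independent random label. The sender selects the point minimizing $t/\nu(\xi)$ and sends its label. The selected $\xi$ has density $\nu$, and the minimum is a standard exponential variable.

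Let $\omega=27e^{4\Delta}/\delta^3$. By Markov's inequality, the selected point satisfies $t\le\omega\nu'(\xi)$ with probability at least $1-2\delta/3$. The receiver lists all points satisfying this inequality, and there are $\omega$ of them on average. With labels of $\lceil\log_2(3\omega/\delta)\rceil$ bits, a false match has probability at most $\delta/3$. □

**Lemma D.2** *At cost $\tilde O(n_y\bar\Phi+n_y^2)$, the server obtains $\tilde S$ with $S_\tau/2\preceq\tilde S\preceq2S_\tau$ with probability at least $0.98$.*

*Proof* Client $1$ draws a matrix $W$ with $r=O(n_y)$ independent columns from $N(0,F_1^{-1})$. It conveys $W$ by Lemma D.1 with $\Delta=9r\bar\Phi$ and $\delta=1/(200m)$. Client $i$ decodes using $F_i$ in place of $F_1$, and then sends $W^\top B_i$ and $C_i$. These are polynomially bounded with probability $0.995$.

The server forms $\tilde S=C+r^{-1}B^\top WW^\top B$. The matrix $F_1^{1/2}W$ is standard Gaussian. If $r/n_y$ is a large constant, the usual Gaussian singular value bounds put $\tilde S$ within a factor $1\pm1/3$ of $S_\tau$ with probability $0.995$. Since $S_\tau\succeq I$, the remaining slack absorbs rounding. □

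A *$\zeta$-routine* for a positive definite matrix $T$ takes a vector $v$ and a number $\ell\ge\|v\|_T$ at the server. It returns $w$ with $\|w-Tv\|_{T^{-1}}\le\zeta\ell$. By scaling, we may always assume $\ell=1$.

**Lemma D.3** *There is an absolute constant $c_0$ with the following property. Let $T'\preceq T\preceq\chi T'$ with $\chi\ge2$, and let $\zeta\le1/2$. A $\zeta$-routine for $T^{-1}$ can be built from $O(\sqrt\chi\log\chi\log(1/\zeta))$ calls to a $\zeta\chi^{-c_0}$-routine for $T$ and a $\chi^{-c_0}$-routine for $T'^{-1}$.*

*Proof* Let $\|v\|_{T^{-1}}\le1$ and $\theta=(\sqrt\chi-1)/(\sqrt\chi+1)$. Run Polyak's heavy-ball iteration from $y_{-1}=y_0=0$:

$$y_{t+1}=y_t+(1-\theta)^2T'^{-1}(v-Ty_t)+\theta^2(y_t-y_{t-1}).$$

In a $T$-orthonormal eigenbasis of $T'^{-1}T$, the error recursion splits into $2\times2$ blocks. Each has bounded entries and both eigenvalues of modulus $\theta$, so its $t$-th power has norm $O((t+1)\theta^t)$. Thus the exact iterates have $T$-norm $O(\sqrt\chi)$, and perturbations of $T$-norm $\delta$ per step add up to $O(\chi\delta)$.

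While the iterates have norm $O(\sqrt\chi)$, using the two routines perturbs each step by $O(\chi^{1/2-c_0})$. For large $c_0$, induction keeps the total perturbation below $1/8$. After $O(\sqrt\chi\log\chi)$ steps we therefore have a $1/4$-routine for $T^{-1}$.

Apply this routine repeatedly. After obtaining $y$ from $(v,\ell)$, replace $v$ by the computed residual $v-Ty$ and halve $\ell$. The residual is computed with error at most $2\zeta\chi^{-c_0}\ell$, so the new bound is valid. These errors sum to at most $4\zeta\chi^{-c_0}$. After $\lceil\log_2(2/\zeta)\rceil$ repetitions, the sum of the outputs has error at most $\zeta$. □

### D.2 The proofs of Theorem 4.1 and Corollary 4.2

A product with $A$, $B$, $B^\top$, $C$ or $A_1^{-1}$ costs $\tilde O(n_x)$ bits at inverse polynomial precision. The iteration $x\leftarrow x+A_1^{-1}(v-Ax)$ contracts the $A$-norm error by $1/2$. So $A^{-1}$, and hence $S$, can be applied to inverse polynomial precision at cost $\tilde O(n_x)$.

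Obtain $\tilde S$ from Lemma D.2. By (9), Lemma D.3 applies with $T=S$, $T'=\tilde S/3$ and $\chi=8(1+\tau)$. The server applies $T'^{-1}$ locally. It can therefore compute

$$y^*=S^{-1}(q-B^\top A^{-1}p),\qquad x^*=-A^{-1}(p+By^*) \tag{10}$$

to inverse polynomial precision at additional cost $\tilde O(n_x\sqrt{1+\tau})$. Since $\lambda$ has a polynomial Lipschitz constant, Theorem 4.1 follows.

For the first part of Corollary 4.2, take $\tau=0$ and $\bar\Phi=\eta^2n_x$. For the second, use Lemma 2.5 with $1+\tau=\max\{1,(\eta^2n_y)^{2/3}\}$. □

### D.3 The proof of Theorem 4.3

**A cheap product.** Let $\zeta$ be constant and $\delta$ inverse polynomial. We construct a $\zeta$-routine for $S_\tau$ with cost $\tilde O(\bar\Phi+n_y)$ and failure probability $O(\delta)$.

The server broadcasts $v$ with $\|v\|_{S_\tau}\le1$, so $\|Bv\|_{F_1^{-1}}\le1$. Let $t$ be a large constant times $\zeta^{-1}\sqrt{n_y\log(1/\delta)}$.

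1. By Lemma D.1, client $2$ conveys $\xi=\frac t2B_2v+z$, where $z\sim N(0,F_2)$. Client $1$ decodes with $N(-\frac t2B_1v,F_1)$. The means differ by $tBv$, so $\Delta=9\bar\Phi+2t^2$ suffices by (9).

2. Client $1$ conveys
$$\xi'=F_1^{-1}\big(\xi+\tfrac t2B_1v\big)+z'=tF_1^{-1}Bv+F_1^{-1}z+z',\qquad z'\sim N(0,F_1^{-1}).$$
Client $2$ decodes with $N(F_2^{-1}z,F_2^{-1})$. By (9), $\mathbb E\|(F_1^{-1}-F_2^{-1})z\|_{F_1}^2\le9\bar\Phi$. By Gaussian concentration, $\Delta=O(t^2+\bar\Phi\log(1/\delta))$ suffices with probability $1-\delta$.

3. Each client sends $C_iv+B_i^\top\xi'/t$.

The average of the last messages is $S_\tau v+B^\top(F_1^{-1}z+z')/t$. The error is a centered Gaussian vector with covariance at most $3S_\tau/t^2$. Its $S_\tau^{-1}$-norm is thus at most $\zeta/2$ with probability $1-\delta$. The remaining $\zeta/2$ absorbs the rounding of $v$ and of the last messages.

**Recursion.** Let $R$ be a large constant and $j_*=\lceil\log_Rn_y\rceil$. For $0\le j\le j_*$, put $\tau_j=R^j-1$ and $S^{(j)}=S_{\tau_j}$. We work on the event of Lemma 2.5, where $\Phi(\tau_j)\le n_x/R^j$. Since $A_1\succeq\frac23I$,

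$$S^{(j+1)}\preceq S^{(j)}\preceq2R\,S^{(j+1)}.$$

Apply Lemma D.2 once at $\tau_{j_*}$, at cost $\tilde O(n_x+n_y^2)$. Set $\chi=2R$ and $\zeta=\chi^{-c_0}$. Lemma D.3 builds a $\zeta$-routine for $(S^{(j)})^{-1}$ from cheap products with $S^{(j)}$ of accuracy $\zeta^2$ and a $\zeta$-routine for $(S^{(j+1)})^{-1}$. At level $j_*$ it uses $T'=\tilde S/2$ instead.

Each level makes $O(\sqrt R\log^2R)$ calls, which is at most $R$ when $R$ is large. One call at level $0$ therefore costs

$$\sum_{j=0}^{j_*}R^{j+1}\,\tilde O\big(n_x/R^j+n_y\big)=\tilde O(n_x+n_y^2).$$

Finally, apply Lemma D.3 with $T=S$, $T'=\frac23S^{(0)}$, the same $\chi$, and inverse polynomial target accuracy. Use the accurate products with $S$ from Appendix D.2. This evaluates (10) with $\tilde O(1)$ calls at level $0$. There are polynomially many cheap products, each with fresh randomness, so $\delta$ can be chosen to make their total failure probability at most $0.02$. The overall success probability is at least $0.94$.

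**Lower bound.** Use the two families with $A_i=I$ from Appendix C.4. Give every sample identity blocks $A$ and $C$ and the common term $q$. Put $s$ times Alice's remaining coefficients in one sample and $s$ times Bob's in another. Assumption 2.3 then holds.

These two samples go to different clients with probability at least $1/2$. Conditioned on this event, the protocol succeeds with probability at least $0.8$. Treat the conditioned split as shared randomness, and let Alice play the client holding her sample. The bounds $n_x-1$ and $\Omega(n_y^2/\log^4n_y)$ from Appendix C.4 now apply. □
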